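# Tight approximation bounds for facility location problems with subadditive resource requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study metric facility location when a facility at location $i$ serving a set $S$ of demand points costs $v_i(g(S))$. Here $g$ is a non-decreasing subadditive set function common to all locations, and each $v_i$ is a non-decreasing subadditive function of one variable. Let $n$ be the number of demand points and $R$ their total demand, each demand being at least 1. Given a constant-factor pricing oracle for $g$, we obtain a deterministic $O(\min\{\log n,\sqrt{\log R}\})$-approximation algorithm. This is optimal up to a constant factor among algorithms that make polynomially many queries, even if the oracle is exact and computation is free. For unit demands the optimal guarantee is therefore $\Theta(\sqrt{\log n})$. Unless $\mathbf P=\mathbf{NP}$, the same threshold holds for an explicitly given inventory model with unit demands, for which no oracle has to be assumed.

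*MSC:* 68W25; 90B80; 90B05; 68Q17

*Keywords:* Approximation algorithms; Subadditive set functions; Facility location; Risk pooling; Hardness of approximation

## 1. Introduction

A facility location problem asks for an assignment of demand points to facilities that balances transportation costs against the costs incurred at the facilities. When facilities hold inventory or operate servers, serving demand points together saves resources, and these savings are a main reason to centralize.

Gabor and van Ommeren [9] modelled such savings by subadditivity. In their model the cost of a facility depends on a single number, its total demand. This is appropriate for independent Poisson streams, whose superposition is determined by its rate. It fails when demands are correlated or occur at different times, since the savings then depend on *which* demand points are pooled.

In this paper we determine how well the problem can be approximated when this restriction is removed. A set $S$ of demand points requires $g(S)$ units of a resource, where $g$ is any non-decreasing subadditive set function. Each location has its own subadditive cost for the resource. As examples, we give two inventory models and one server model.

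An algorithm is a *$\rho$-approximation algorithm* if it runs in polynomial time and its solution costs at most $\rho$ times the optimum. We call $\rho$ its *guarantee*. Throughout, $n\ge2$ is the number of demand points, $R$ is their total demand, and $\log$ has base 2.

The metric uncapacitated facility location problem, in which facilities have fixed costs, admits small constant guarantees [14] but is APX-hard [11]. For subadditive functions of the total demand, under mild regularity conditions, a $2(1+\varepsilon)$-approximation algorithm is given in [9]. Location models with pooled safety stock were studied by Shen et al. [19], and with correlated demands by Atamtürk et al. [2], using integer programming.

For set functions, earlier work has concentrated on the submodular case. Svitkina and Tardos [20] obtained a guarantee of $O(\log n)$, which is best possible if every location has its own set function. For a common submodular function $g$ and unit demands, Abbasi et al. [1] obtained $O(\log\log n)$, and Elmachtoub et al. [7] proved a matching lower bound. The algorithm in [1] also handles costs $f_i+g(S)$ and costs $a_ig(S)$, but their combination $f_i+a_ig(S)$ is left open there. For general subadditive $g$, we know of no earlier guarantee better than the $O(\log n)$ of the set cover greedy algorithm [12].

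We assume a pricing oracle for $g$, that is, a subroutine that selects a most profitable set of demand points for given prices, up to a factor $\beta$ in $g$ (Definition 1). We prove three results.

* There is a deterministic $O(\beta\min\{\log n,\sqrt{\log R}\})$-approximation algorithm (Theorems 7 and 9).
* Every algorithm with polynomially many queries has guarantee $\Omega(\min\{\log n,\sqrt{\log R}\})$, and $\Omega(\sqrt{\log n})$ for unit demands. This holds for $\beta=1$ and needs no complexity assumption (Theorem 14).
* If $g(S)$ is the worst-case demand of $S$ over an explicitly given packing polytope, an oracle with $\beta=4$ can be implemented in polynomial time. For this model with unit demands, a guarantee of $c\sqrt{\log n}$ is NP-hard for some constant $c>0$ (Theorem 18).

Thus, for unit demands and a common set function, the threshold is $\Theta(\log\log n)$ under submodularity and $\Theta(\sqrt{\log n})$ under subadditivity.

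The square root arises as follows. At a single distance scale, subadditivity allows all nearby facilities to be merged into one. Treating scales that are a factor $2^k$ apart separately costs $O((\log R)/k)$ times the optimum, and leaves transportation costs that are too large by a factor of about $2^k$. A greedy procedure repairs this for another $O(k)$ times the optimum. Several ingredients are borrowed. Greedy augmentation is from [11,5], widely spaced scales were used for inventory problems in [17], and a covering phase was combined with a tree embedding in [1].

Section 2 defines the problem and gives the examples. Section 3 contains the algorithms and Section 4 the lower bounds. We close with some open questions.

## 2. The facility location problem with subadditive resource requirements

We are given a set $D$ of $n$ demand points and a set $F$ of locations. Point $j$ has demand $r_j\ge1$, and $R=\sum_{j\in D} r_j$. Transporting one unit from $i$ to $j$ costs $c_{ij}$, where $c$ is a metric on $D\cup F$. Distinct points may be at distance zero. For a vector $p$ we write $p(S)=\sum_{j\in S}p_j$.

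The *resource requirement* $g:2^D\to\mathbb Q^+$ is non-decreasing and satisfies
$$g(S\cup T)\le g(S)+g(T)\qquad\text{for all }S,T\subseteq D.$$
We assume $g(\emptyset)=0$ and $g(S)\ge1$ for $S\ne\emptyset$. Providing $x$ units of the resource at location $i$ costs $v_i(x)$. The function $v_i:\mathbb R^+\to\mathbb Q^+$ is non-decreasing and subadditive, with $v_i(0)=0$. It may include a fixed opening cost.

A solution is a partition $(S_i)_{i\in F}$ of $D$, with empty parts allowed. The goal is to minimize
$$\sum_{i\in F}v_i(g(S_i))+\sum_{i\in F}\sum_{j\in S_i}r_jc_{ij}.$$
The model of [9] corresponds to $g(S)=r(S)$.

An algorithm may evaluate $g$ and the $v_i$, and may call the following subroutine. Running times are polynomial in the input size and the encoding length of the function values.

**Definition 1.** Let $\beta\ge1$. A *$\beta$-oracle* for $g$ receives non-negative rational prices $(p_j)_{j\in D}$ and returns a set $S$ with
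$$p(S)-g(S)/\beta\ \ge\ p(T)-g(T)\qquad\text{for all }T\subseteq D.$$
A 1-oracle is called *exact*.

**Remark 2.** An exact oracle minimizes $g(T)+p(D\setminus T)$. This involves no geometry, and for positive prices it is itself a special case of our problem. Put all demand points at a location with $v_1(x)=x$, add a location with $v_2=0$ at a small distance $\varepsilon$, and let $r_j=p_j/\varepsilon$. For submodular $g$, submodular function minimization provides an exact oracle.

The requirements in the next three examples need not be submodular, and they are not determined by the total demand.

### 2.1. Facilities with inventory for the worst-case demand

Transportation is charged for the nominal demands $r_j$, but the actual demand vector $y$ is uncertain. We are given a family $\mathcal A$ of *groups* covering $D$, and know that the total demand of a group $A$ is at most $b_A\ge1$. A facility that must never run out of stock needs inventory
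$$g(S)=\max\{y(S)\mid y\ge0,\ y(A)\le b_A\text{ for }A\in\mathcal A\}.$$
This function is non-decreasing and subadditive. By linear programming duality,
$$g(S)=\min\Big\{\sum_Ab_A\nu_A\ \Big|\ \nu\ge0,\ \sum_{A\ni j}\nu_A\ge1\text{ for }j\in S\Big\}.\tag{1}$$
It has a polynomial time 4-oracle (Lemma 19 in the Appendix).

### 2.2. Facilities with safety stock for correlated demands

Let the demands have a rational covariance matrix $(\sigma_{jk})$ with $\sigma_{jk}\ge0$ and $\sigma_{jj}>0$. The pooled demand of $S$ has variance $V(S)=\sum_{j,k\in S}\sigma_{jk}$. In suitable units its safety stock is $g(S)=\lceil\sqrt{V(S)}\,\rceil$. This function is non-decreasing because the covariances are non-negative. Subadditivity then follows from the triangle inequality for standard deviations. It has a polynomial time 3-oracle (Lemma 20).

### 2.3. Facilities with servers for timetabled jobs

Each demand point has one job with a fixed starting time. Write $j\prec k$ if a server can finish $j$ and be ready in time for $k$, and assume that $\prec$ is a partial order. The number $g(S)$ of servers needed for $S$ is the least number of chains covering $S$. An exact oracle has to select vertex-disjoint paths in the graph of $\prec$, paying 1 per path and earning $p_j$ per visited vertex. This is a minimum cost flow problem.

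## 3. Approximation algorithms

We first linearize the functions $v_i$, as in [9, Section 3.2]. For every location $i$ and every $u\in\{1,2,4,\dots\}$ with $u\le g(D)$, introduce a *type* situated at $i$. Its cost for a non-empty set $S$ is $v_i(u)(1+g(S)/u)$.

In the rest of this section, the index $i$ ranges over types unless stated otherwise. The cost of type $i$ has the form
$$G_i(S)=f_i+a_ig(S)\quad(S\ne\emptyset),\qquad G_i(\emptyset)=0.$$
A *star* is a pair $(i,S)$, and its cost is $w(i,S)=G_i(S)+\sum_{j\in S}r_jc_{ij}$. Let $\mathrm{OPT}$ be the least total cost of a family of stars covering $D$.

**Lemma 3.** *A family of stars covering $D$ yields a solution of the original problem of no greater cost. Moreover, $\mathrm{OPT}$ is at most three times the original optimum.*

**Proof.** Consider a location with cost function $v$. For $x>0$ we have $v(x)\le\lceil x/u\rceil v(u)\le(1+x/u)v(u)$. Assign each point to the location of one star containing it. If the stars at our location have sets $S^1,\dots,S^k$, the location pays at most $v(\sum_hg(S^h))\le\sum_hv(g(S^h))$. This proves the first claim.

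Conversely, for $S\neq\emptyset$ choose $u$ with $u\le g(S)<2u$. The corresponding type costs at most $3v(g(S))$. □

Since each $G_i$ is non-decreasing and subadditive, there is an optimal family that is a partition $(T_i)$ with one part per type. Fix it, and let $i(j)$ be the type serving $j$. Write $\mathrm{OPT}=\Phi^*+C^*$, where $\Phi^*=\sum_iG_i(T_i)$ and $C^*$ is the transportation cost.

Let $\pi_j^0=\min_iw(i,\{j\})$. Then $\max_j\pi^0_j\le\mathrm{OPT}\le n\max_j\pi_j^0$. If $\mathrm{OPT}=0$, the cheapest singleton stars are optimal. Otherwise, by trying $O(\log n)$ values, we may assume that we know a number $Z$ with
$$\mathrm{OPT}\le Z\le2\,\mathrm{OPT}.$$
Whenever we try several possibilities, we discard the runs that fail and keep the cheapest cover found.

**Lemma 4.** *For a type $i$ and $q\in\mathbb Q^D$, one oracle call suffices to find $S\subseteq\{j\mid q_j>0\}$ with*
$$q(S)-G_i(S)/\beta\ge q(T)-G_i(T)\qquad\text{for all }T\subseteq D.$$

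**Proof.** Let $P=\{j\mid q_j>0\}$. If $a_i=0$, then $G_i=0$ and we take $S=P$. Otherwise call the oracle with prices $\max\{q_j,0\}/a_i$, and let $S'$ be the intersection of its answer with $P$. Then $q(S')-a_ig(S')/\beta\ge q(T)-a_ig(T)$ for all $T$. Since $f_i/\beta\le f_i$, the set $S'$ satisfies the required inequality for all $T\ne\emptyset$. Return the better of $S'$ and $\emptyset$. □

We also use the following theorem. Recall that an *ultrametric* $\delta$ satisfies $\delta(j,k)\le\max\{\delta(j,l),\delta(l,k)\}$.

**Theorem 5** (Fakcharoenphol et al. [8], with the derandomization of [4]). *Given a metric $c$ on $n$ points, one can compute in deterministic polynomial time a distribution on polynomially many ultrametrics $\delta\ge c$ such that $E\,\delta(j,k)\le\eta_0c_{jk}$ for all $j,k$, where $\eta_0=O(\log n)$.*

Points at distance zero are identified before the theorem is applied.

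### 3.1. An $O(\beta\log n)$-approximation algorithm

We state the greedy procedure in a form that will be used twice.

**Lemma 6.** *Let $\pi\in\mathbb Q^D$ be non-negative with $\pi(D)\le\Lambda Z$, where $\Lambda\ge1$. In polynomial time one can find stars of total cost at most $2\beta Z(1+\ln\Lambda)$ such that the set $U$ of uncovered points satisfies $\pi(U)\le Z$.*

**Proof.** Start with $U=D$. While $\pi(U)>Z$, put $\theta=2Z/\pi(U)$. For each type $i$, apply Lemma 4 with $q^i_j=\theta\pi_j-r_jc_{ij}$ on $U$ and $q_j^i=0$ elsewhere. We have
$$\sum_i\big(q^i(T_i\cap U)-G_i(T_i\cap U)\big)\ge2Z-\mathrm{OPT}>0.$$
Hence, for some $i$, the returned set $S\subseteq U$ satisfies $q^i(S)-G_i(S)/\beta>0$. This set is non-empty, and
$$w(i,S)\le\beta\theta\pi(S)=2\beta Z\,\frac{\pi(S)}{\pi(U)}.$$
Select $(i,S)$ and remove $S$ from $U$.

There are at most $n$ iterations. In each but the last, $\pi(S)/\pi(U)\le\ln(\pi(U)/\pi(U\setminus S))$. These terms sum to at most $\ln\Lambda$, because $\pi(U)>Z$ when the last iteration starts. In the last iteration, $\pi(S)/\pi(U)\le1$. □

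**Theorem 7.** *Given a $\beta$-oracle for $g$, there is a deterministic $O(\beta\log n)$-approximation algorithm.*

**Proof.** Apply Lemma 6 with $\pi=\pi^0$ and $\Lambda=n$. Cover the remaining points by their cheapest singleton stars, at cost at most $Z$, and apply Lemma 3. □

### 3.2. An $O(\beta\sqrt{\log R})$-approximation algorithm

We now construct a starting solution for which $\Lambda$ is only $2^{O(\sqrt{\log R})}$.

For a type $i$, let $k(i)$ be a nearest demand point. Apply Theorem 5 to $D$. For an ultrametric $\delta$ in the support, define
$$d_j=\max\big\{\delta\big(j,k(i(j))\big),\ c_{i(j),k(i(j))}\big\}.$$
These numbers are used only in the analysis. The point $k(i(j))$ is within distance $c_{i(j),j}$ of $i(j)$, and hence within $2c_{i(j),j}$ of $j$. With $\eta=2\eta_0+1$ we obtain $E\,d_j\le\eta c_{i(j),j}$. By trying all ultrametrics in the support, we may therefore assume
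$$\sum_{j\in D}r_jd_j\le\eta C^*.\tag{2}$$

**Lemma 8.** *Let $\lambda\ge2$ be an integer and $L=\lceil\log_\lambda(\eta R)\rceil$. In polynomial time one can partition $D$ into stars with facility cost at most $\beta(L+1)Z$ and transportation cost at most $2(1+\lambda\eta L)Z$.*

**Proof.** For $\ell=0,\dots,L$ let $\Delta_\ell=\lambda^\ell Z/R$. The relation $\delta(j,k)\le\Delta_\ell$ is an equivalence relation on $D$. For each of its classes $X$, put
$$F_\ell(X)=\{i\mid k(i)\in X,\ c_{i,k(i)}\le\Delta_\ell\},\qquad X^*=\{j\in X\mid d_j\le\Delta_\ell\}.$$
Every type in $F_\ell(X)$ is within distance $2\Delta_\ell$ of every point of $X$. For fixed $\ell$ the sets $F_\ell(X)$ are disjoint. Thus the numbers $\Phi_X=\sum_{i\in F_\ell(X)}G_i(T_i)$ sum to at most $\Phi^*$.

If $j\in X^*$, then $i(j)\in F_\ell(X)$. Suppose $X^*\neq\emptyset$. Among the types $i(j)$ with $j\in X^*$, let $i^*$ have the smallest slope $a_i$. Subadditivity gives
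$$G_{i^*}(X^*)\le f_{i^*}+a_{i^*}\sum_ig(T_i\cap X^*)\le\Phi_X.\tag{3}$$

Consider a level $\ell<L$ and a class $X$. Let $q_j=r_j\Delta_\ell/\eta$ on $X$ and $q_j=0$ elsewhere. Apply Lemma 4 to every type in $F_\ell(X)$. Among the resulting stars and the empty star, keep one that minimizes $G_i(S)/\beta+q(X\setminus S)$. By Lemma 4 and (3),
$$G_i(S)/\beta+q(X\setminus S)\le\Phi_X+q(X\setminus X^*).$$
If $X^*=\emptyset$, the empty star already satisfies this inequality.

Let $\Phi_\ell$ be the facility cost of the stars kept at level $\ell$, and let $U_\ell$ be the set of points they miss. Summing over the classes and using (2), we get
$$\frac{\Phi_\ell}\beta+\frac{\Delta_\ell\, r(U_\ell)}\eta\le\Phi^*+\frac1\eta\sum_{j:\,d_j>\Delta_\ell}r_j\Delta_\ell\le\Phi^*+C^*\le Z.\tag{4}$$

At level $L$, inequality (2) and $r_j\ge1$ give $d_j\le\eta Z\le\Delta_L$. Hence $X^*=X$ for every class. Keep the star $(i,X)$ that minimizes $G_i(X)$ over $i\in F_L(X)$. These stars cover $D$, and by (3) their facility cost is at most $Z$.

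Finally, retain each point only in the star of lowest level containing it. The total facility cost is at most $\beta(L+1)Z$. A point retained at level $\ell+1$ belongs to $U_\ell$. By (4), the transportation cost is therefore at most
$$2\Delta_0R+\sum_{\ell<L}2\Delta_{\ell+1}r(U_\ell)\le2Z+2\lambda\eta LZ.\qquad\square$$

**Theorem 9.** *Given a $\beta$-oracle for $g$, there is a deterministic $O(\beta\sqrt{\log R})$-approximation algorithm. For unit demands its guarantee is $O(\beta\sqrt{\log n})$.*

**Proof.** Apply Lemma 8 with $\lambda=2^{\lceil\sqrt{\log R}\rceil}$, and let $\pi_j$ be the transportation cost of $j$ in that partition. Apply Lemma 6 with $\Lambda=2(1+\lambda\eta L)$. Cover the remaining set $U$ by the stars of Lemma 8, restricted to $U$. The total cost is at most
$$2\beta Z(1+\ln\Lambda)+\beta(L+1)Z+Z.$$
Since $n\le R$, we have $\eta=O(\log R)$. Hence both $L$ and $\ln\Lambda$ are $O(\sqrt{\log R})$, and Lemma 3 completes the proof. □

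Theorems 7 and 9 apply with constant $\beta$ to all three examples of Section 2. They also apply with $\beta=1$ to costs $f_i+a_ig(S)$ with submodular $g$.

## 4. Lower bounds

In this section $v_i(x)=x$ at every location. Both lower bounds use the following geometry.

Let the locations be the leaves of a rooted tree in which every leaf has depth $H$. We identify a node with the set of leaves below it. Leaves have height 0. Each of $n$ demand points $j$ is attached to an internal node $x(j)$, of height $h(j)$. In an assignment $(S_t)_{t\in F}$, point $j$ is *local* if it is assigned to a leaf in $x(j)$. The *resource cost* of the assignment is $\sum_tg(S_t)$.

Fix integers $\Gamma\ge1$ and $\lambda\ge2$. Two distinct objects, whether locations or demand points, are at distance $\Gamma\lambda^{h-H-1}$, where $h$ is the height of the lowest common ancestor of their nodes. This is an ultrametric. The instance $\mathbf I$ has demands $r_j=\lambda^{H-h(j)}$, so that $R\le n\lambda^{H-1}$.

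The instance $\mathbf I_1$ replaces $j$ by $r_j$ copies with unit demand, all attached to $x(j)$. The requirement of a set of copies is the value of $g$ on the set of their originals. It is again non-decreasing and subadditive.

**Lemma 10.** *Statements* (a) *and* (b) *hold for both $\mathbf I$ and $\mathbf I_1$.*

(a) *An assignment of $D$ with resource cost $\rho$, in which all points are local, gives a solution of cost $\rho+n\Gamma/\lambda$.*

(b) *Any solution can be converted, without queries, into an assignment of $D$ such that $\rho+k\Gamma$ is at most the cost of the solution. Here $\rho$ is the resource cost and $k$ is the number of non-local points.*

(c) *A value query or an exact oracle call for $\mathbf I_1$ can be simulated by one for $\mathbf I$. If $g$ has the form* (1)*, so does the requirement of $\mathbf I_1$.*

**Proof.** In $\mathbf I$, a local point pays $\Gamma/\lambda$ for transportation and a non-local point pays at least $\Gamma$. This gives (a) and (b) for $\mathbf I$. Keeping the copies of each point together gives (a) for $\mathbf I_1$.

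For (b) in $\mathbf I_1$, assign $j$ to the location of a local copy if there is one, and to that of any copy otherwise. The resource cost does not increase. In the second case the copies of $j$ together paid at least $\Gamma$.

For (c), value queries are immediate. To answer an oracle call, add up the prices of the copies of each point, call the oracle for $g$, and return all copies of its answer. In (1), replace each group by the set of all copies of its members. □

### 4.1. A lower bound for exact oracles

Hiding a cheap solution in the function is a standard way to bound the number of value queries; see [7] and the references there. A pricing oracle, however, optimizes over all sets and could find the hidden ones. We prevent this by adding many random decoys, which are more attractive to the oracle but cannot be combined into a cheap solution.

Let $H$ be large, $N=2^H$ and $M=2^{3N}$. Take the complete binary tree with $N$ leaves, and attach a set $D_x$ of $N^5$ demand points to every internal node $x$. Put $\Gamma=HN$ and $\lambda=n\Gamma$. Then
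$$n\le2^{6H},\qquad R\le\lambda^H\le2^{8H^2}.$$

We define three kinds of subsets of $D$, each with a cost. All random choices are independent.

* For every internal node $x$, the *block* $B_x$ is the union of the sets $D_y$ over the internal nodes $y\subseteq x$. It costs $|x|$.
* A *pack* consists of one *decoy* $Y_t$ for every leaf $t$. The decoy $Y_t$ contains each point $j$ with $t\in x(j)$ independently with probability $1-4^{-1/|x(j)|}$, and contains no other points. Every decoy costs 1. We draw $M$ packs.
* Every point $j$ chooses a uniformly random leaf of $x(j)$. The *hidden set* $P_t$ consists of the points that choose $t$. It costs 4.

For a family $\mathcal F$ of such sets that includes the blocks, let $g_{\mathcal F}(S)$ be the least cost of a subfamily covering $S$. This is a resource requirement in the sense of Section 2. The block of the root is $D$, so $g_{\mathcal F}\le N$.

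Let $\mathcal F_0$ consist of the blocks and the decoys, and let $\mathcal F_1$ also contain the hidden sets. Write $g_0$ and $g_1$ for the corresponding functions. By assigning $P_t$ to $t$ and using Lemma 10(a), we see that the optimum for $g_1$ is at most $4N+1\le5N$.

**Lemma 11.** *With probability $1-o(1)$, every assignment in which all points are local has resource cost at least $HN/2$ under $g_0$.*

**Proof.** Fix an internal node $x$ and a collection of at most $H|x|$ decoys, specified by their indices. The points of $D_x$ are missed by this collection independently, each with probability at least $4^{-H}=N^{-2}$. So the collection covers $D_x$ with probability at most $e^{-N^3}$. There are at most $N(NM+1)^{HN}=e^{O(HN^2)}$ choices of the node and the collection. Hence, with probability $1-o(1)$, no set $D_x$ can be covered by $H|x|$ or fewer decoys. Assume this from now on.

Consider an assignment in which all points are local, and choose a cheapest cover of each $S_t$. Let $\rho_B$ and $\rho_Y$ be the total costs of the blocks and the decoys in these covers. Call an internal node $x$ *blocked* if the cover at some leaf $t\in x$ uses a block $B_y$ with $y\supseteq x$.

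One use of $B_y$ at $t$ blocks only nodes between $t$ and $y$. Their sizes sum to less than $2|y|$. The blocked nodes thus have total size at most $2\rho_B$.

If $x$ is not blocked, then $D_x$ is covered by decoys in use. More than $H|x|$ of these decoys meet $D_x$, and each of them is indexed by a leaf of $x$. A leaf lies in only $H$ internal nodes. The nodes that are not blocked therefore have total size at most $\rho_Y$.

The internal nodes have total size $HN$, so $HN\le2\rho_B+\rho_Y\le 2(\rho_B+\rho_Y)$. □

For a set $W$ of leaves, write $P(W)=\bigcup_{t\in W}P_t$. For a pack $Y$, write $Y(W)=\bigcup_{t\in W}Y_t$.

**Lemma 12.** *For every fixed $W$ there are blocks of total cost at most $2|W|$, with union $B(W)$, and a coupling of the hidden sets with a random pack $Y$, such that*
$$P(W)\subseteq Y(W)\cup B(W).$$

**Proof.** Take the blocks of the maximal internal nodes $x$ with $|x\cap W|>|x|/2$. These nodes are disjoint, so the blocks cost at most $2|W|$.

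For $j\notin B(W)$, the ratio $\xi=|x(j)\cap W|/|x(j)|$ is at most $1/2$. Point $j$ lies in $P(W)$ with probability $\xi$, and in $Y(W)$ with probability $1-4^{-\xi}$. By concavity, $1-4^{-\xi}\ge\xi$ on $[0,1/2]$. The choices for different points are independent, so we can couple them point by point. □

We now specify the exact oracle. Fix an order on the subsets of $D$. For prices $p$, the oracle returns the first maximizer of $p(S)-g_{\mathcal F}(S)$. It also reveals the maximum, which equals
$$\mathrm{val}_{\mathcal F}(p)=\max_{\mathcal C\subseteq\mathcal F}\Big(p\big(\textstyle\bigcup\mathcal C\big)-\mathrm{cost}(\mathcal C)\Big).$$
For prices $N+1$ on $S$ and 0 elsewhere, the maximum is $(N+1)|S|-g_{\mathcal F}(S)$. Value queries are thus a special case. The oracle has the following property.

$(*)$ *Let $\mathcal F\subseteq\mathcal F'$. If the set returned for $p$ under $\mathcal F'$ has a cheapest $\mathcal F'$-cover contained in $\mathcal F$, then the answers under $\mathcal F$ and $\mathcal F'$ coincide.*

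Indeed, $g_{\mathcal F}\ge g_{\mathcal F'}$, with equality on that set. The two maxima are therefore equal, and every maximizer for $\mathcal F$ is a maximizer for $\mathcal F'$. So the first maximizers agree.

**Lemma 13.** *Consider a deterministic algorithm making at most $Q$ queries. Its sequences of queries and answers under $g_0$ and $g_1$ differ with probability at most $2^NQN/M$.*

**Proof.** We begin with a symmetry argument of the kind used in [10]. Run the algorithm with the blocks and $M+1$ independent packs. Choose a cheapest cover of every returned set. Each cover has at most $N$ decoys, so at most $QN$ packs are used. By $(*)$ and induction over the queries, deleting any other pack does not change the run. Since the packs are exchangeable,
$$\Pr(\text{adding an independent pack to }\mathcal F_0\text{ changes the run})\le\frac{QN}{M+1}.\tag{5}$$

For a non-empty set $W$ of leaves, let $E_W$ be the event that
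$$p\big(P(W)\cup\textstyle\bigcup\mathcal C\big)-\mathrm{cost}(\mathcal C)-4|W|\ \ge\ \mathrm{val}_{\mathcal F_0}(p)\tag{6}$$
for some query $p$ of the run under $g_0$ and some $\mathcal C\subseteq\mathcal F_0$.

Fix $W$. Couple the hidden sets with a pack $Y$ as in Lemma 12, independently of $\mathcal F_0$. Then $P(W)$ is covered by blocks and decoys of $Y$ at cost at most $3|W|$. So (6) implies $\mathrm{val}_{\mathcal F_0\cup Y}(p)>\mathrm{val}_{\mathcal F_0}(p)$, and adding $Y$ changes the run. By (5), $\Pr(E_W)\le QN/M$.

Suppose that no $E_W$ occurs, and let $p$ be a query of the run under $g_0$. Consider a cheapest cover of the set returned for $p$ under $g_1$. If it used hidden sets, their index set $W$ would satisfy (6), because $\mathrm{val}_{\mathcal F_1}(p)\ge\mathrm{val}_{\mathcal F_0}(p)$. So it uses none, and by $(*)$ the two answers agree. By induction, the two runs agree. A union bound over $W$ proves the lemma. □

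**Theorem 14.** *Let $H$ be sufficiently large. Consider a randomized algorithm with unlimited computation time that makes at most $2^{2^H}$ value and oracle queries. There is an instance with an exact oracle, with $v_i(x)=x$, $n\le2^{6H}$ and $R\le2^{8H^2}$, on which the algorithm's solution costs at least $H/10$ times the optimum with probability at least $9/10$. The same conclusion holds for an instance with unit demands and at most $2^{8H^2}$ demand points.*

*Consequently, with polynomially many queries, the guarantee on instances with at most $n$ points and total demand at most $R$ is $\Omega(\min\{\log n,\sqrt{\log R}\})$. For unit demands it is $\Omega(\sqrt{\log n})$.*

**Proof.** Fix the random bits of the algorithm, and run it on $\mathbf I$ or $\mathbf I_1$ with the random function $g_1$. By Lemma 10(c), we may regard its queries as queries on $D$. Convert its output into an assignment by Lemma 10(b), and append value queries for the $N$ parts of this assignment. There are at most $2^{N+1}$ queries in all.

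By Lemma 13, with probability at least $1-2N2^{-N}$ the assignment has the same resource cost $\rho$ under $g_1$ and $g_0$. By Lemma 11, with probability $1-o(1)$ we then have either $\rho\ge HN/2$ or a non-local point. Since $\Gamma=HN$, the output costs at least $HN/2$ in both cases, whereas the optimum is at most $5N$.

Averaging over the random bits gives a fixed $g_1$ for which this happens with probability $1-o(1)$. The instances have size $2^{O(H^2)}$, so $2^{2^H}$ eventually exceeds every polynomial query bound. The last two statements follow by taking $H$ as large as the bounds on $n$ and $R$ allow. □

**Remark 15.** Regard the leaves as $N$ days, and $x(j)$ as the time window of item $j$. Assignments in which all points are local are then the solutions of the *subadditive cover over time* problem of Bosman and Olver [3]. They obtain a guarantee of $O(\log\log N)$ for submodular costs and for routing costs. Lemmas 11 and 13 show that general subadditive costs force a guarantee of $\Omega(\log N)$ with polynomially many queries, even to an exact oracle.

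### 4.2. A lower bound for explicitly given instances

We now consider the inventory model of Section 2.1.

A *label cover* instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a possibly partial map $\varphi_e:\Sigma\to\Sigma$ for every edge. We write edges as $e=(u,u')$ with $u$ on the left. A labelling satisfies $e$ if $\varphi_e$ maps the label of $u$ to the label of $u'$. The *value* is the largest fraction of edges that a labelling satisfies.

**Theorem 16.**

(a) (Moshkovitz and Raz [16]) *There is a positive integer $\kappa$ with the following property. For $\varepsilon=\varepsilon(s)\in(0,1/2)$, a 3SAT formula of size $s$ can be transformed into a label cover instance with $(s/\varepsilon)^{O(1)}$ edges and $\log|\Sigma|\le\varepsilon^{-\kappa}$, in time polynomial in $s/\varepsilon$ and $|\Sigma|$. The value is 1 if the formula is satisfiable, and at most $\varepsilon$ otherwise.*

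(b) (Dinur and Steurer [6, Corollary 1.3]) *If an instance has value at most $\varepsilon$, its $k$-fold parallel repetition, with edge set $E^k$ and alphabet $\Sigma^k$, has value at most $(4\varepsilon)^{k/4}$.*

(c) (Naor et al. [18]) *In time polynomial in $2^H$ and $|\Sigma|$, one can construct a family $\mathcal J$ of $2^{O(H)}\log|\Sigma|$ subsets of $\Sigma$ with the following property. For all disjoint $K,K'\subseteq\Sigma$ with $|K|+|K'|\le H$, some $J\in\mathcal J$ avoids $K$ and contains $K'$.*

Apply (a) with $\varepsilon=(\log s)^{-1/(3\kappa)}$, and then (b) with $k=25\kappa$. Put $H=\lfloor\sqrt{\log s}\rfloor$. For large $s$, we obtain in polynomial time an instance with $\log|\Sigma|\le H$. Its value is 1 if the formula is satisfiable, and at most $(\log s)^{-2}$ otherwise. We delete isolated vertices. We may also assume that each $\varphi_e$ is defined somewhere, since otherwise the formula is evidently unsatisfiable.

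The construction repeats the set cover gadget of Lund and Yannakakis [15] at each of the $H$ heights of a tree. The copies are linked by cyclic shifts; a related use of cyclic lifts appears in [7].

Let $B=2|\Sigma|$, and identify $\{\text{left},\text{right}\}\times\Sigma$ with $\mathbb Z_B$. For a vertex $u$ and a label $\alpha$, let $\chi(u,\alpha)\in\mathbb Z_B$ be the element given by the side of $u$ and by $\alpha$. The leaves of the tree are the vectors in $\mathbb Z_B^H$. A node of height $\ell$ is obtained by fixing coordinates $\ell+1,\dots,H$. Let $\mathbf e_\ell$ be the $\ell$-th unit vector, and let $m=|E|B^H$.

For every vertex $u$, label $\alpha$ and leaf $z$, there is a group $A(u,\alpha,z)$ with bound $b_A=\deg(u)$. We call $z$ its *home*. Groups with different indices are treated as different groups.

A *test* is a triple $(e,\ell,y)$ with $e=(u,u')\in E$, $1\le\ell\le H$ and $y\in\mathbb Z_B^H$. Its node is the node of height $\ell$ containing $y$. Its groups are
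$$A\big(w,\alpha,\ y+\chi(w,\alpha)\mathbf e_\ell\big),\qquad w\in\{u,u'\},\ \alpha\in\Sigma.\tag{7}$$
Two facts follow directly from (7).

(i) Each child of the node of a test contains the home of exactly one group of the test.

(ii) For fixed $\ell$, each group $A$ belongs to exactly $b_A$ of the $m$ tests of height $\ell$.

For every test and every $J\in\mathcal J$, attach one demand point to the node of the test. This point is a member of the following groups in (7), and of no other groups: those with $w=u$ and $\varphi_e(\alpha)\in J$, and those with $w=u'$ and $\alpha\notin J$. Every point lies in at least one group. Define $g$ by (1).

**Lemma 17.** (a) *If the label cover instance has value 1, there is an assignment in which all points are local and whose resource cost is at most $2m$.*

(b) *Suppose an assignment with resource cost $\rho$ and $k$ non-local points satisfies $\rho+k\le Hm/8$. Then the value is at least $1/(2H^2)$.*

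**Proof.** (a) Let $(\alpha_u)$ satisfy every edge. Consider the point of a test $(e,\ell,y)$ and a set $J$. Either $\alpha_{u'}\notin J$, or $\varphi_e(\alpha_u)=\alpha_{u'}\in J$. So the point lies in a group of the form $A(w,\alpha_w,z)$. Assign it to $z$, which is local by (i). The points assigned to a leaf $z$ are covered by the groups $A(w,\alpha_w,z)$, with $w$ ranging over all vertices. By (1), their requirement is at most $\sum_w\deg(w)=2|E|$. Now sum over the $B^H$ leaves.

(b) For each leaf $t$, let $\nu^t$ be optimal in (1) for $S_t$. For a group $A$ and $0\le h\le H$, let $\mu_h(A)$ be the sum of $\nu_A^t$ over the leaves $t$ whose lowest common ancestor with the home of $A$ has height $h$. Then
$$\sum_Ab_A\sum_h\mu_h(A)=\rho.$$
*Mark* $A$ if $\sum_h\mu_h(A)\ge1/2$. The bounds $b_A$ of the marked groups sum to at most $2\rho$.

Call a test of height $\ell$ *good* if

1. at most $H$ of its groups are marked;
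2. the sum of $\mu_\ell(A)$ over its groups is less than $1/2$;
3. all its points are local.

Choose one of the $Hm$ tests uniformly at random. By (ii), the expected number of its marked groups is at most $2\rho/m$, and the expected value of the sum in condition 2 is at most $\rho/(Hm)$. By Markov's inequality, the test fails to be good with probability at most
$$\frac{2\rho}{Hm}+\frac{2\rho}{Hm}+\frac{k}{Hm}\le\frac12.$$
We can therefore fix $\ell$ and $y$ such that $(e,\ell,y)$ is good for at least half of the edges $e$. For every vertex $w$, define the list
$$K_w=\{\alpha\mid A(w,\alpha,y+\chi(w,\alpha)\mathbf e_\ell)\text{ is marked}\}.$$

Let $e=(u,u')$ have a good test, so that $|K_u|+|K_{u'}|\le H$. We claim that $\varphi_e(K_u)\cap K_{u'}\ne\emptyset$. Otherwise some $J\in\mathcal J$ avoids $\varphi_e(K_u)$ and contains $K_{u'}$. The corresponding point $j$ lies in no marked group. It is assigned to a leaf $t$ in the node of the test, and $\sum_{A\ni j}\nu^t_A\ge1$.

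By (i), at most one group containing $j$ has its home in the same child as $t$. This group is unmarked, so it contributes less than $1/2$. For every other group $A\ni j$, the lowest common ancestor of $t$ and the home of $A$ has height $\ell$, so $\nu_A^t\le\mu_\ell(A)$. By condition 2, these groups together contribute less than $1/2$. This contradiction proves the claim.

Give every vertex a uniformly random label from its list, or any label if its list is empty. An edge with a good test is satisfied with probability at least $1/H^2$. This proves (b). □

**Theorem 18.** *There is a constant $c>0$ such that the inventory model of Section 2.1 is NP-hard to approximate within a factor $c\sqrt{\log n}$. This holds even for unit demands, ultrametric transportation costs and $v_i(x)=x$. Hence, unless $\mathbf P=\mathbf{NP}$, the best guarantee of a deterministic algorithm for this model with unit demands is $\Theta(\sqrt{\log n})$.*

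**Proof.** Form $\mathbf I_1$ with $\Gamma=1$ and $\lambda=H|\mathcal J|=2^{O(H)}$. Before copying there are $m\lambda$ points. So $\mathbf I_1$ has at most
$$m\lambda^H=|E|B^H\lambda^H=|E|\,2^{O(H^2)}=s^{O(1)}$$
points. It can be constructed in polynomial time, and by Lemma 10(c) it has the required form.

If the formula is satisfiable, Lemmas 10(a) and 17(a) give a solution of cost at most $3m$. Otherwise the value is at most $(\log s)^{-2}<1/(2H^2)$. By Lemmas 10(b) and 17(b), every solution then costs more than $Hm/8$. The gap $H/24$ is at least a constant times the square root of the logarithm of the number of points.

The matching algorithm is given by Theorem 9 and Lemma 19. □

## 5. Conclusions

We have determined, up to a constant factor, the approximability of metric facility location with a common subadditive resource requirement and a constant-factor pricing oracle. The optimal guarantee is $\Theta(\min\{\log n,\sqrt{\log R}\})$. The algorithm permits a different subadditive resource cost at each location, while the lower bounds already hold for identical linear costs on an ultrametric.

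Particular requirements may admit better guarantees. We do not know the threshold for the models of Sections 2.2 and 2.3. For unit demands and costs $f_i+a_ig(S)$ with submodular $g$, Theorem 9 gives $O(\sqrt{\log n})$, but not the $O(\log\log n)$ asked for in [1].

## Appendix A

Here we construct the oracles for the first two examples. Both constructions use the method of conditional expectations: independent random choices are fixed one at a time, without decreasing an expectation that can be computed in polynomial time.

**Lemma 19.** *The requirement of Section 2.1 has a polynomial time 4-oracle.*

**Proof.** Write $\nu(j)=\sum_{A\ni j}\nu_A$, and solve the linear program
$$\max\Big\{\sum_jp_jx_j-\sum_Ab_A\nu_A\ \Big|\ \nu\ge0,\ 0\le x_j\le1,\ x_j\le\nu(j)\Big\}.$$
By (1), its value is at least $p(T)-g(T)$ for every $T$.

Select each group independently with probability $\min\{1,2\nu_A\}$. Let $S$ consist of the members of the selected groups and all points with $\nu(j)\ge1/2$. By (1), $g(S)$ is at most
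$$\bar g=2\sum_Ab_A\nu_A+\sum_{A\text{ selected}}b_A,$$
and $E\,\bar g\le4\sum_Ab_A\nu_A$.

A point with $\nu(j)<1/2$ lies in $S$ with probability at least $1-e^{-2\nu(j)}\ge\nu(j)\ge x_j$. Every other point lies in $S$ with certainty. Thus $E(p(S)-\bar g/4)$ is at least the value of the program. Conditional expectations give a set $S$ for which $p(S)-g(S)/4$ is at least this value. □

**Lemma 20.** *The requirement of Section 2.2 has a polynomial time 3-oracle.*

**Proof.** For $x\in[0,1]^D$ let $\tilde V(x)=\sum_{j,k}\sigma_{jk}x_jx_k+\sum_j\sigma_{jj}x_j$. For each $\tau\in\{1,2,4,\dots\}$ with $\tau\le g(D)$, maximize the concave quadratic function
$$\psi_\tau(x)=\sum_jp_jx_j-\frac13\Big(2\tau+\frac{\tilde V(x)}{4\tau}\Big)$$
over $[0,1]^D$. This can be done exactly in polynomial time [13].

Let $x$ be a maximizer, and let $S$ contain each $j$ independently with probability $x_j$. Then $E\,V(S)\le\tilde V(x)$. Moreover, for every $S$,
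$$g(S)\le1+\sqrt{V(S)}\le2\tau+\frac{V(S)}{4\tau}.$$
Conditional expectations therefore give a set $S_\tau$ with $p(S_\tau)-g(S_\tau)/3\ge\max\psi_\tau$.

Let $T\ne\emptyset$, and choose $\tau$ with $\tau\le g(T)<2\tau$. The indicator vector of $T$ satisfies $\tilde V(\mathbf 1_T)\le2V(T)\le2g(T)^2\le4\tau g(T)$. Hence $\psi_\tau(\mathbf 1_T)\ge p(T)-g(T)$. The best of the sets $S_\tau$ and $\emptyset$ satisfies Definition 1 with $\beta=3$. □
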